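# Tight Timescale Separation for Four-Player Robust Nash Alignment at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash alignment seeks a policy that performs well, at KL temperature $\tau$, against every competitor and every preference kernel in a Bernoulli-KL ball of radius $\rho$. The method proposed for it updates a leader, a follower, a kernel and a multiplier with one common step size, and its guarantee contains an additive term of at least $\rho/(4\tau)$. We determine how this architecture must change to reach accuracy $\varepsilon$. In our model the two policies take simultaneous plain or optimistic entropic mirror steps, with constant step sizes and exact gradients, and the kernel player is arbitrary. Suppose that $\rho\le1/10$, $\tau$ is small, and $\tau\log(1/\tau)\lesssim\varepsilon\lesssim\sqrt\rho$. We construct a game with $2^{O(1/\tau^2)}$ responses in which no sequence of kernels from the ball makes the averaged leader asymptotically $\varepsilon$-optimal, unless the follower's step size is $\Omega(\sqrt\rho/(\tau\varepsilon^2))$ times the leader's. Plain updates started at the reference policy also need that many rounds. Given an oracle for worst-case kernels, we match the first bound up to a constant and the second up to a logarithm. If the budget holds only on average, a ratio $\Omega(1/(\tau\varepsilon))$ is still necessary. In the same regime, the original algorithm can therefore have limiting error $\Omega(\sqrt\rho)$ even when its curvature condition is dropped, whereas ignoring the uncertainty costs at most $\sqrt{\rho/2}$.

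## 1 Introduction

Nash learning from human feedback (NLHF) aligns a model by solving a symmetric game whose payoffs are pairwise preference probabilities [2]. Since these probabilities are uncertain, Ahmed et al. [1] propose to maximize the regularized win rate against both a competitor and the least favorable kernel in a Bernoulli-KL ball. Their algorithm has four players. A leader and a follower take mirror steps as in NLHF, a third player perturbs the kernel, and a multiplier enforces the budget.

The guarantee in [1] is $O(T^{-1/2}+\rho\gamma_{\min})$, where a curvature condition requires the multiplier's lower limit to satisfy $\gamma_{\min}\ge1/(4\tau)$. The second term does not decrease with training. One might hope to remove it by a sharper analysis, by dropping the curvature condition, or by designing a better kernel player.

We show that at low temperature none of these changes is enough. The obstruction is the speed of the follower. A kernel reveals a weakness of the leader only after the follower has learned to exploit it, and the leader keeps adapting in the meantime. We prove three results, all for simultaneous updates with constant step sizes and exact gradients. The lower bounds assume $\rho\le1/10$, small $\tau$, and $\tau\log(1/\tau)\lesssim\varepsilon\lesssim\sqrt\rho$, and they use games with $2^{O(1/\tau^2)}$ responses.

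**A lower bound against every kernel player.** If the kernels stay in the ball, limiting accuracy $\varepsilon$ requires a follower-to-leader step-size ratio $\Omega(\sqrt\rho/(\tau\varepsilon^2))$ in the worst case (Theorem 1). The kernel player may know the whole game and plan ahead, the initialization is arbitrary, and the dynamics need not converge. Plain updates started at the reference policy need $\Omega(\sqrt\rho/(\tau\varepsilon^2))$ rounds at any ratio.

**A limit for the four-player algorithm.** A multiplier enforces the budget only on average. Under this weaker constraint, a ratio $\Omega(1/(\tau\varepsilon))$ is necessary (Theorem 2). Hence the algorithm of [1], with small policy floors and a bounded initialization, has worst-case error $\Omega(\sqrt\rho)$ for every $\gamma_{\min}\ge0$ (Corollary 1).

**A matching algorithm.** A ratio $O(\sqrt\rho/(\tau\varepsilon^2))$ suffices in every game if the kernel is periodically reset to an exact worst case (Theorem 3). The number of rounds is then $O(\sqrt\rho\,\tau^{-1}\varepsilon^{-2}\log(1/\varepsilon))$, independently of the number of responses.

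**Related work.** Step-size ratios have been studied for two-player descent-ascent [3–7]. The closest result is that of Li et al. [4], who determine the ratio needed for local convergence. Our bounds are global, concern averaged policies, and hold for every strategy of a third player who controls the payoffs. Appendix A gives further comparisons and credits the ideas we borrow.

## 2 Preliminaries

**Notation.** Fix a prompt with $m$ responses and a reference policy $\pi_{\rm ref}$ of full support. We identify a kernel with its margin matrix $A_{ik}=P(i\succ k)-\frac12$, which is skew-symmetric with entries in $[-\frac12,\frac12]$. Let $A^\star$ be the nominal kernel and $\mathrm{kl}$ the Bernoulli divergence. The share of the budget used by $A$, and the ambiguity set, are
$$q(A)=\frac1\rho\sum_{i<k}\mathrm{kl}\big(\tfrac12+A_{ik}\,\|\,\tfrac12+A^\star_{ik}\big),\qquad \mathcal P=\{A:q(A)\le1\}.$$
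Put $\Omega(u)=\tau D_{\rm KL}(u\|\pi_{\rm ref})$ and
$$\Phi(x)=\max_{u\in\Delta_m}\{\langle u,x\rangle-\Omega(u)\}=\tau\log\sum_i\pi_{{\rm ref},i}\,e^{x_i/\tau}.$$
The maximizer is the Gibbs policy $G(x)_i\propto\pi_{{\rm ref},i}e^{x_i/\tau}$. We call $x$ its score vector.

**Robust objective.** The game payoff of [1] is $J=\frac12-\ell$, where
$$\ell(\pi,\nu,A)=\langle\nu,A\pi\rangle+\Omega(\pi)-\Omega(\nu).$$
The robust problem is to minimize the convex function
$$\mathcal E(\pi)=\max_{\nu\in\Delta_m,\,A\in\mathcal P}\ell(\pi,\nu,A)=\Omega(\pi)+\max_{A\in\mathcal P}\Phi(A\pi).$$
We write $\operatorname{Err}(\pi)=\mathcal E(\pi)-\min_{\Delta_m}\mathcal E$ and $\bar\pi_T=\frac1T\sum_{t\le T}\pi_t$.

**Four-player OGDA.** Algorithm 1 of [1] applies optimistic mirror steps with a common step size $\eta$ to $F=J+\gamma\rho(q(A)-1)$, ascending in $(\pi,\gamma)$ and descending in $(\nu,A)$. It keeps $\pi\ge\epsilon\pi_{\rm ref}$, $\nu\ge\beta\pi_{\rm ref}$, $\gamma\in[\gamma_{\min},\gamma_{\max}]$, and all preference probabilities in $[\delta,1-\delta]$. The prescribed step size is $1/(8L_\delta)$, where $L_\delta\ge\tau$ is the smoothness constant of [1, Lemma 3]. The analysis assumes, among other conditions, $\gamma_{\max}\ge1/\rho$ and the curvature condition $\tau\gamma_{\min}\ge\frac14$.

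## 3 Four-Player Dynamics with an Arbitrary Kernel Player

We keep the two policy updates and replace the other two players by an arbitrary sequence of kernels $A_t$. A plain mirror step of size $\eta\le1/\tau$ changes the leader's score by
$$X_{t+1}=(1-\lambda)X_t+\lambda A_t\nu_t,\qquad\lambda=\eta\tau,$$
so the score is a discounted average of past payoffs. The following definition also covers optimistic steps.

**Definition 1 (Run).** A *memory of rate* $\lambda\in(0,1]$ is a sequence $(\alpha_n)_{n\ge1}$ with sum one and
$$\tfrac12\lambda(1-\lambda)^{n-1}\le\alpha_n\le3\lambda(1-\lambda)^{n-1}.$$
Given memories $\alpha^L,\alpha^F$ of rates $\lambda_L,\lambda_F$, a *run* consists of kernels $A_t$ and policies $\pi_t=G(X_t)$, $\nu_t=G(Y_t)$, for $t\ge1$, such that
$$X_t=\sum_{s<t}\alpha^L_{t-s}A_s\nu_s+\xi_t,\qquad Y_t=\sum_{s<t}\alpha^F_{t-s}A_s\pi_s+\xi'_t,$$
where $\xi_t,\xi_t'\to0$. Its *ratio* is $\kappa=\lambda_F/\lambda_L$. The run is *cold* if $\xi_t=\xi'_t=0$ for all $t$.

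Plain mirror steps give a run from any full-support initialization, and a cold run from $\pi_1=\nu_1=\pi_{\rm ref}$. Optimistic steps with $\eta\tau\le1/8$ give a memory of rate between $\frac78\eta\tau$ and $\eta\tau$ (Lemma 1). Thus $\kappa$ is the ratio of the step sizes, up to a factor $8/7$.

## 4 Lower Bounds

Throughout, $c>0$ is a sufficiently small absolute constant.

**Assumption 1 (Low temperature).** We have $0<\tau\le c$, $0<\rho\le1/10$, and $c^{-1}\tau\log(1/\tau)\le\varepsilon\le c\sqrt\rho$.

The games in this section have $2^{O(1/\tau^2)}$ responses, and all their nominal preference probabilities lie in $(0.1,0.9)$.

**Theorem 1 (Necessary timescale separation).** *Under Assumption 1, put $\kappa_0=c\sqrt\rho/(\tau\varepsilon^2)$. There is a game in which every run with $A_t\in\mathcal P$ for all $t$ satisfies the following.*

1. *If $\kappa\le\kappa_0$, then $\liminf_T\operatorname{Err}(\bar\pi_T)>\varepsilon$. Moreover, for some $t_1$, every convex combination of $\{\pi_t:t\ge t_1\}$ has error greater than $\varepsilon$. For a cold run one can take $t_1=1$.*
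2. *If the run is cold and $T\le\kappa_0/12$, then, whatever the rates, every convex combination of $\pi_1,\dots,\pi_T$ has error greater than $\varepsilon$.*

The proof balances two costs. Suppose that the follower uses $K$ different challengers within the leader's memory. The leader can specialize against them and gain about $1/(\tau K)$. To introduce a new challenger, the kernel must favor it for about $1/\lambda_F$ rounds before the follower plays it. That budget does not hurt the leader, who gains about $\sqrt\rho K/\kappa$. For every $K$, the sum is at least of order $\rho^{1/4}/\sqrt{\tau\kappa}$. The leader therefore overrates fragile responses by this amount and ignores a safer alternative.

Kernels produced by a primal-dual method can leave $\mathcal P$. The next result allows this.

**Theorem 2 (Budget respected on average).** *Under Assumption 1, there is a game in which every run with*
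$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}q(A_t)\le4\qquad\text{and}\qquad\kappa\le\frac c{\tau\varepsilon}$$
*satisfies $\liminf_T\operatorname{Err}(\bar\pi_T)>\varepsilon$.*

**Corollary 1 (Four-player OGDA).** *Let Assumption 1 hold with $\varepsilon=c\sqrt\rho$. Run Algorithm 1 of [1] on the game of Theorem 2, with $\epsilon,\beta\le e^{-2/\tau}$, $\delta\le1/10$, $\gamma_{\max}\ge1/\rho$, any $\gamma_{\min}\in[0,\gamma_{\max}]$, and $0<\eta\le1/(8L_\delta)$. From any feasible initial point whose two policies have scores in $[-\frac12,\frac12]^m$,*
$$\liminf_{T\to\infty}\operatorname{Err}(\bar\pi_T)>c\sqrt\rho .$$

**Remark 1 (Comparison with nominal NLHF).** The nominal Nash policy has error at most $\sqrt{\rho/2}$ in every game. Indeed, $\mathcal E\ge0$ because the follower can copy the leader. The nominal policy has loss at most zero under $A^\star$, and by Pinsker's inequality no margin moves by more than $\sqrt{\rho/2}$ within $\mathcal P$. In the setting of Corollary 1, four-player OGDA thus improves on the worst case of NLHF by at most a constant factor.

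**Remark 2 (The exactness condition).** Theorem 3 of [1] removes the term $\rho\gamma_{\min}$ under an additional condition [1, Assumption 3]. It requires that, for every pair $(\pi,\nu)$, the dual function $\gamma\mapsto\min_AF$ on $[0,\infty)$ has a maximizer in $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$. At $\pi=\nu=\pi_{\rm ref}$ this function is $\frac12-\gamma\rho$, whose only maximizer is zero. The condition therefore fails whenever $\rho>0$, and there is no conflict with Corollary 1.

## 5 Algorithm Design and Convergence Analysis

The lower bound suggests holding each kernel long enough for the follower to catch up, and replacing it before the leader has moved far.

**Algorithm 1 (Fast follower with periodic kernel resets).** The inputs are rates $\lambda_L,\lambda_F$, a period $M$, and a horizon $T$. Set $X_1=Y_1=0$. For $t=1,\dots,T$:

1. Set $\pi_t=G(X_t)$ and $\nu_t=G(Y_t)$.
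2. If $t\equiv1\pmod M$, choose $A_t\in\arg\max_{A\in\mathcal P}\Phi(A\pi_t)$. Otherwise set $A_t=A_{t-1}$.
3. Set $X_{t+1}=(1-\lambda_L)X_t+\lambda_LA_t\nu_t$ and $Y_{t+1}=(1-\lambda_F)Y_t+\lambda_FA_t\pi_t$.

Return the average $\hat\pi_T$ of the $\pi_t$ with weights proportional to $(1-\lambda_L)^{T-t}$.

**Theorem 3 (Sufficient timescale separation).** *Let $0<\tau\le1$ and $0<\varepsilon\le\sqrt\rho\le1$. Take any $\lambda_F\in(0,1]$ and*
$$\kappa\ge\frac{100\sqrt\rho}{\tau\varepsilon^2},\qquad\lambda_L=\frac{\lambda_F}\kappa,\qquad M=\Big\lceil\frac{\varepsilon\tau}{4\lambda_L}\Big\rceil .$$
*In every game, $\operatorname{Err}(\hat\pi_T)\le\varepsilon$ for all $T\ge2\lambda_L^{-1}\log(10/\varepsilon)$, and $\limsup_T\operatorname{Err}(\bar\pi_T)\le\varepsilon$.*

This algorithm is a cold run with kernels in $\mathcal P$. Under Assumption 1, Theorems 1 and 3 therefore identify the required ratio as $\Theta(\sqrt\rho/(\tau\varepsilon^2))$. Taking $\lambda_F=1$ shows that the worst-case number of rounds for cold runs is $\tilde\Theta(\sqrt\rho/(\tau\varepsilon^2))$. In this range of accuracies, the exponent in the $T^{-1/2}$ term of [1] is thus attainable for the robust objective itself, and no cold run in $\mathcal P$ improves it.

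**Cost.** Each round takes two matrix-vector products. Each reset maximizes a convex function over $\mathcal P$. We treat this step as an oracle and make no claim about its running time. The lower bounds hold even when the oracle is free.

## 6 Conclusion

At low temperature, the step-size ratio limits the robustness of four-player mirror dynamics, however the kernels are chosen from the ball. We determined the required ratio up to a constant under Assumption 1. For budgets that hold only on average, our bounds match at $\varepsilon\asymp\sqrt\rho$ and otherwise differ by a factor of order $\sqrt\rho/\varepsilon$. The sharp ratio for small response sets, or for $\varepsilon\ll\tau\log(1/\tau)$, remains open. Our lower bounds do not cover nested inner solvers or sampled parametric updates, which are the variants used in the experiments of [1].

# Appendix

## A Related Work

**Robust preference games.** The objective and the four-player architecture are due to [1]. Robust maximal lotteries [8] maximize a worst-case win probability over a set of margin matrices, and [9] studies risk-sensitive preference games. Our question is which learning dynamics can reach the optimum of [1].

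**Timescale separation.** For nonconvex-strongly-concave problems, a ratio quadratic in the condition number suffices to reach stationarity [3]. A finite ratio stabilizes strict local minimax points [5], and a ratio linear in the condition number is necessary and sufficient locally [4]. Lower bounds for optimistic and stochastic variants appear in [6, 7]. These results fix the update of every player. Here the adversary's problem is not jointly concave, one of its two blocks is unrestricted, and the necessary ratio grows as $\varepsilon^{-2}$ although the follower's own problem is strongly concave.

**Steering.** Our kernel player resembles a mediator who steers learners by changing their payoffs [10, 11]. Theorem 1 limits such steering when the changes must be skew-symmetric and share one divergence budget.

**Techniques.** The use of sign patterns to defeat mixtures of small support goes back to lower bounds for sparse strategies [12, 13]. Balancing such a loss against a cost per change is familiar from learning with limited switching [14]. In our setting no switching cost is imposed. It has to be derived from the follower's memory and the KL budget, for every trajectory (Lemmas 3 and 4). Theorem 3 combines multiplicative weights against best responses [15] with batching [16].

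## B Main Results

### B.1 The Hard Games

Constants implicit in $O(\cdot)$, and the constants $c_1,c_2,c_\chi$ below, do not depend on $c$.

Let $d(x)=\mathrm{kl}(\frac12+x\|\frac12)$, and define $a,b>0$ by $d(2a)=\rho$ and $2d(b)=\rho$. We have $d''(x)=4/(1-4x^2)\ge4$, and $d''(x)\le5$ for $x^2\le1/20$. Hence
$$\frac\rho{10}\le a^2\le\frac\rho8,\qquad\frac\rho5\le b^2\le\frac\rho4,\qquad d'(2a)\le10a,\qquad d'(b)\le5b.\tag{1}$$

Put $N=\lceil\tau^{-2}\rceil$ and $\zeta=10\varepsilon$. The responses consist of a set $H$ of *incumbents*, a set $C=\{1,\dots,N\}$ of *challengers*, and several *blocks* of $2^N$ responses each. The block $R$ is indexed by $\sigma\in\{\pm1\}^N$.

A *unit* is an incumbent, a challenger, or a whole block. A unit of *cost* $x$ has total weight $e^{-x/\tau}$, divided equally among its responses. The reference policy is proportional to these weights $w_i$. The costs are:

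| Unit | Game I ($\lvert H\rvert=2$) | Game II ($\lvert H\rvert=1$) |
|---|---|---|
| each incumbent | $0$ | $0$ |
| each challenger | $b$ | $4a/3$ |
| block $D$ | $(a+b)/2$ | $2a/3-\zeta$ |
| block $R$ | $0$ | $2a/3$ |
| block $S$ | $a/2-\zeta$ | absent |

For $j\in C$, $k\in D$, $\sigma\in R$ and $i\in S$, the nominal margins are
$$\text{Game I:}\quad A^\star_{j\sigma}=a+b-\frac{\sigma_j}8,\qquad A^\star_{k\sigma}=a+b,\qquad A^\star_{ji}=A^\star_{ki}=b;$$
$$\text{Game II:}\quad A^\star_{j\sigma}=-\frac{\sigma_j}8 .$$
All entries not determined by these and skew-symmetry are zero. By (1), every margin has absolute value below $0.4$. Both games have the following property.

**(Twin)** The rows of $A^\star$ indexed by $D$ are identical. The row of challenger $j$ differs from them only by $-\sigma_j/8$ in the columns $\sigma\in R$. A challenger costs at least $\sqrt\rho/25$ more than $D$.

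**Scores of units.** In these games we use $w$ in place of $\pi_{\rm ref}$ in $\Omega$ and $\Phi$. This leaves $G$, $\ell$ and $\mathcal E$ unchanged. For a unit $B$, let $\Phi_B(x)=\tau\log\sum_{i\in B}w_ie^{x_i/\tau}$, and let $G_B(x)$ be $G(x)$ conditioned on $B$. There are at most $N+5$ units, and $\tau\log(N+5)=O(c\varepsilon)$. Thus
$$G(x)(B)=e^{(\Phi_B(x)-\Phi(x))/\tau},\qquad0\le\Phi(x)-\max_B\Phi_B(x)\le O(c\varepsilon).\tag{2}$$

**Averages along a run.** For a sequence $f$, write
$$(\mathsf Lf)_t=\sum_{s<t}\alpha^L_{t-s}f_s,\qquad(\mathsf Ff)_t=\sum_{s<t}\alpha^F_{t-s}f_s,\qquad\bar\nu_t=(\mathsf L\nu)_t .$$
The weights sum to at most one, so $\mathsf L\sqrt f\le\sqrt{\mathsf Lf}$ for $f\ge0$, and likewise for $\mathsf F$. Terms written $o(1)$ come from $\xi,\xi'$. They tend to zero as $t\to\infty$ and vanish in a cold run. A statement holds for *late* $t$ if it holds for all sufficiently large $t$, and for all $t\ge1$ when the run is cold.

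Put $E_t=A_t-A^\star$ and $q_t=q(A_t)$. Let $q_t^i$ be the part of $q_t$ contributed by pairs containing $i$. Pinsker's inequality gives
$$\|E_t\|_F^2\le\rho q_t,\qquad\|E_t(i,\cdot)\|_2^2\le\rho q^i_t/2,\tag{3}$$
and clearly $\sum_iq_t^i=2q_t$.

Call a challenger $j$ *active* at time $t$ if $(\mathsf Fq^j)_t\ge\theta:=1/1250$. Define
$$\iota_t=\sum_{j\text{ inactive at }t}\nu_t(j),\qquad\psi_t=\sum_{j\text{ inactive at }t}q_t^j,\qquad\Psi_t=(\mathsf L\psi)_t,$$
$$Q_t=\tau\sum_{j\in C}\log\cosh\frac{\bar\nu_t(j)}{8\tau}.$$
Here $\Psi_t$ measures the budget recently spent on inactive challengers, and $Q_t\ge0$ is the leader's gain from specializing within $R$.

Appendix C shows that the kernel has almost no effect on a block (Lemma 2), that the follower avoids inactive challengers (Lemma 3), and that $Q_t$ and $\Psi_t$ cannot both be small when challengers are played (Lemma 4). It also shows that a near-optimal policy must use $S$ in Game I and $D$ in Game II (Lemma 5).

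### B.2 Proof of Theorem 1

Use Game I. Since $q_s\le1$, we have $\psi_s\le2$, and Lemma 3 gives $\iota_s\le\tau$ for late $s$. Let $t$ be late.

**Step 1: the scores of $R$ and $S$.** On $R$,
$$(A^\star\bar\nu_t)_\sigma=-(a+b)\bar\nu_t(C\cup D)+\frac18\sum_j\bar\nu_t(j)\sigma_j .$$
On $S$, the vector $A^\star\bar\nu_t$ equals $-b\bar\nu_t(C\cup D)$. Lemma 2 therefore gives
$$\Phi(X_t)\ge\Phi_R(X_t)\ge Q_t-(a+b)\bar\nu_t(C\cup D)-\tau,\tag{4}$$
$$\Phi_S(X_t)\le-\frac a2+\zeta-b\bar\nu_t(C\cup D)+\tau.\tag{5}$$

**Step 2: budget spent on inactive challengers spares the incumbents.** For $i\in H\cup C$, put $e_s(i)=\frac12\sum_{h\in H}E_s(i,h)$. The pairs containing an inactive challenger carry divergence at least $\rho\psi_s/2$. If $i$ is an incumbent or an active challenger, none of these pairs joins $i$ to $H$.

Consequently $d(2e_s(i))\le\rho(1-\psi_s/2)$ for an incumbent. By convexity, $2d(e_s(i))\le\rho(1-\psi_s/2)$ for an active challenger. Bounding $d$ below by its tangents at $2a$ and $b$ gives, respectively,
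$$e_s(i)\le a-\frac{\rho\psi_s}{4d'(2a)},\qquad e_s(i)\le b-\frac{\rho\psi_s}{4d'(b)} .$$
By (1), both subtracted terms are at least $\sqrt\rho\,\psi_s/15$. An inactive challenger has $e_s(i)\le b$.

Sum these bounds with weights $\nu_s(i)$. To the right side add the mass of $\nu_s$ on the blocks times $a-\sqrt\rho\,\psi_s/15$, which is nonnegative. This gives
$$\sum_{i\in H\cup C}\nu_s(i)e_s(i)\le a+(b-a)\nu_s(C)-\frac{\sqrt\rho}{15}(1-\iota_s)\psi_s .$$
Since $\Phi(X_t)\ge\frac12\sum_{h\in H}X_t(h)$, Lemma 2 yields, for late $t$,
$$\Phi(X_t)\ge-a-(b-a)\bar\nu_t(C)+\frac{\sqrt\rho}{30}\Psi_t-\tau.\tag{6}$$

**Step 3: the leader avoids $S$.** Let $\Lambda_t=\Phi(X_t)-\Phi_S(X_t)+\zeta+2\tau$. Subtract (5) first from (4), and then from the average of (4) and (6):
$$\Lambda_t\ge\frac a2-a\bar\nu_t(C\cup D),\qquad\Lambda_t\ge\frac{b-a}2\bar\nu_t(D)+\frac{\sqrt\rho}{60}\Psi_t+\frac{Q_t}2 .$$
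We claim that $\Lambda_t\ge3\zeta$ when $\kappa\le\kappa_0$. Recall that $\zeta\le10c\sqrt\rho$. There are three cases.

*Case 1: $\bar\nu_t(C\cup D)\le1/4$.* Then $\Lambda_t\ge a/4\ge3\zeta$. This case does not use the bound on $\kappa$.

*Case 2: $\bar\nu_t(D)\ge1/8$.* Then $\Lambda_t\ge\sqrt\rho/200\ge3\zeta$.

*Case 3: $\bar\nu_t(C)\ge1/8$.* Lemma 4 with $\chi=1/40$ gives
$$Q_t\ge c_1\min\Big\{1,\frac1{\tau(2+\kappa\Psi_t)}\Big\}.$$
If the minimum is one, then $\Lambda_t\ge c_1/2\ge3\zeta$. Otherwise $\kappa\Psi_t\ge2$, because $\tau\le1/4$. The arithmetic-geometric mean inequality then gives
$$\Lambda_t\ge\frac{\sqrt\rho\,\Psi_t}{60}+\frac{c_1}{4\tau\kappa\Psi_t}\ge\sqrt{\frac{c_1\sqrt\rho}{60\tau\kappa}}\ge\varepsilon\sqrt{\frac{c_1}{60c}}\ge3\zeta .$$

This proves the claim. By (2), $\pi_t(S)\le e^{-\zeta/\tau}\le\tau$.

**Step 4: conclusion.** If $\kappa\le\kappa_0$, every convex combination of late iterates gives $S$ mass at most $\tau$, and $\limsup_T\bar\pi_T(S)\le\tau$. Lemma 5 proves part 1.

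For part 2, it remains to treat $\kappa>\kappa_0$. Then $\lambda_L<1/\kappa_0$. For $t\le\kappa_0/12$, the total mass of $\bar\nu_t$ is at most $3\lambda_Lt\le1/4$. Case 1 applies to all such $t$, and Lemma 5 finishes the proof. ∎

### B.3 Proof of Theorem 2

Use Game II, with incumbent $h$.

**Step 1: most rounds are well behaved.** For $f\ge0$ we have $\sum_{t\le T}(\mathsf Lf)_t\le\sum_{t\le T}f_t$, and likewise for $\mathsf F$. Hence $\mathsf Lq$, $\mathsf Fq$ and $\mathsf{FL}q$ have upper long-run mean at most $4$. By Markov's inequality, the hypothesis of Lemma 3 fails on a set of rounds of upper density at most $8\tau^2$. Thus $\iota$ and $\mathsf L\iota$ have upper long-run mean at most $2\tau$.

Put $\chi=1/25000$, and let $t_0=\max\{1,t-n_0\}$ be as in Lemma 4. Call a late round $t$ *good* if
$$(\mathsf Lq)_t\le100,\qquad(\mathsf Fq)_{t_0}\le100,\qquad(\mathsf L\iota)_t\le\chi .$$
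The other rounds have upper density at most $0.08+2\tau/\chi\le0.1$.

**Step 2: the leader avoids $D$ in good rounds.** In a good round, Lemma 2 gives
$$\Phi_D(X_t)\le-\frac{2a}3+\zeta+\tau,\qquad\Phi_R(X_t)\ge-\frac{2a}3+Q_t-\tau .$$
Suppose first that $\bar\nu_t(C)<5\chi$. By Lemma 2, (3) and the Cauchy-Schwarz inequality,
$$X_t(h)\ge-\sqrt{\rho\,\bar\nu_t(C)(\mathsf Lq)_t/2}-\tau\ge-\frac{\sqrt\rho}{10}-\tau .$$
Since $2a/3\ge\sqrt\rho/5$, we get $\Phi(X_t)-\Phi_D(X_t)\ge\zeta$.

Suppose instead that $\bar\nu_t(C)\ge5\chi$. We have $\Psi_t\le200$ and $\tau(1+\kappa)\le2c/\varepsilon$. Lemma 4 gives
$$Q_t\ge c_2\min\Big\{1,\frac1{\tau(1+\kappa)}\Big\}\ge\frac{c_2\varepsilon}{2c}\ge3\zeta,$$
and again $\Phi(X_t)-\Phi_D(X_t)\ge\zeta$.

So $\pi_t(D)\le\tau$ in every good round, and $\limsup_T\bar\pi_T(D)\le0.1+\tau<1/6$. Apply Lemma 5. ∎

### B.4 Proof of Corollary 1

We have $\eta\tau\le1/8$. By Lemma 1 the floors never alter an update, and the algorithm generates a run with $\kappa=1\le c/(\tau\varepsilon)$. It remains to check the average budget.

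Let $z=(\pi,\gamma,\nu,p)$, where $p$ lists the preference probabilities, and put $\|z\|^2=\|\pi\|_1^2+\gamma^2+\|\nu\|_1^2+\|p\|_2^2$. Let $\mathcal B$ be the algorithm's Bregman divergence, so that $\mathcal B(z,z')\ge\frac12\|z-z'\|^2$. Define
$$W_t=(-\nabla_\pi F,-\nabla_\gamma F,\nabla_\nu F,\nabla_pF)(z_t),\qquad U_t=W_t-W_{t-1},$$
with $z_0=z_1$. Lemma 3 of [1], which uses no positive lower bound on $\gamma$, gives $\|U_t\|_*^2\le11L_\delta^2\|z_t-z_{t-1}\|^2$.

Fix a feasible $z$ and put $V_t=\mathcal B(z,z_t)-\eta\langle U_t,z_t-z\rangle$. The update direction is $2W_t-W_{t-1}=W_{t+1}-U_{t+1}+U_t$. The three-point inequality for a mirror step gives
$$\begin{aligned}\eta\langle W_{t+1},z_{t+1}-z\rangle&\le V_t-V_{t+1}-\eta\langle U_t,z_{t+1}-z_t\rangle-\tfrac12\|z_{t+1}-z_t\|^2\\&\le V_t-V_{t+1}+\tfrac14\|z_t-z_{t-1}\|^2-\tfrac14\|z_{t+1}-z_t\|^2 .\end{aligned}$$
The sequence $V_t$ is bounded on the compact feasible set. Hence $\sum_{t\le T}\langle W_t,z_t-z\rangle$ is bounded above uniformly in $T$.

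Take $z=(\pi_{\rm ref},\gamma_{\max},\pi_{\rm ref},p^\star)$, where $p^\star$ is nominal. By concavity in $\pi$ and convexity in $\nu$, each policy block contributes at least $-1$ to $\langle W_t,z_t-z\rangle$. By convexity in $p$, the kernel block contributes at least $-1+\gamma_t\rho q_t$. The multiplier contributes $(\gamma_{\max}-\gamma_t)\rho(q_t-1)$. Therefore
$$\langle W_t,z_t-z\rangle\ge-3+\gamma_{\max}\rho(q_t-1).$$
Since $\gamma_{\max}\rho\ge1$, the upper long-run mean of $q_t$ is at most $4$. Theorem 2 applies. ∎

### B.5 Proof of Theorem 3

Write $\lambda=\lambda_L$, $\eta=\lambda/\tau$ and $v_t=\lambda(1-\lambda)^{T-t}$. The hypotheses give $\eta\le1/(\kappa\tau)\le\varepsilon/100$. All scores lie in $[-\frac12,\frac12]^m$, and $\|G(x)-G(x')\|_1\le\|x-x'\|_\infty/\tau$. Hence $\|\pi_{t+1}-\pi_t\|_1\le\eta$.

**Step 1: the leader.** Hoeffding's lemma and the identity $\langle\pi_t,X_t\rangle=\Phi(X_t)+\Omega(\pi_t)$ give
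$$\Phi(X_{t+1})\le(1-\lambda)\Phi(X_t)+\lambda\big(\langle\pi_t,A_t\nu_t\rangle-\Omega(\pi_t)+\eta/2\big).$$
Let $u$ minimize $\mathcal E$. Then $\Omega(u)-\frac12\le\mathcal E(u)\le\mathcal E(\pi_{\rm ref})\le\frac12$, so $\Omega(u)\le1$. Unroll the recursion from $\Phi(X_1)=0$, and use
$$\Phi(X_{T+1})\ge\sum_tv_t\langle u,A_t\nu_t\rangle-\Omega(u),\qquad\ell(u,\nu_t,A_t)\le\mathcal E(u).$$
This yields
$$\sum_tv_t\big(\ell(\pi_t,\nu_t,A_t)-\mathcal E(u)\big)\le(1-\lambda)^T+\eta/2.\tag{7}$$

**Step 2: the kernel.** Let $\omega_t=\|Y_t-A_t\pi_t\|_\infty$. Since $\nu_t=G(Y_t)$,
$$\ell(\pi_t,\nu_t,A_t)\ge\Omega(\pi_t)+\Phi(A_t\pi_t)-2\omega_t .$$
Each map $\pi\mapsto\Phi(A\pi)$ is $\frac12$-Lipschitz in $\ell_1$. The kernel $A_t$ is optimal for a policy within distance $(M-1)\eta\le\varepsilon/4$ of $\pi_t$. Therefore
$$\mathcal E(\pi_t)\le\ell(\pi_t,\nu_t,A_t)+\varepsilon/4+2\omega_t.\tag{8}$$

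**Step 3: the follower.** Two kernels in $\mathcal P$ differ entrywise by at most $\sqrt{2\rho}$. Thus $\omega_1\le\frac12$ and
$$\omega_{t+1}\le(1-\lambda_F)\omega_t+\eta/2+\sqrt{2\rho}\,\mathbf 1[M\text{ divides }t].$$
Since $\lambda_F\ge\lambda$, it follows that
$$\omega_t\le\tfrac12(1-\lambda)^{t-1}+\frac1{2\kappa\tau}+\sqrt{2\rho}\,f_t,\qquad f_t=\sum_{\substack{s\in\mathbb Z,\ s\le t\\ s\equiv1\ (\mathrm{mod}\ M)}}(1-\lambda_F)^{t-s}.$$
The sequence $f$ has period $M$ and sums to $1/\lambda_F$ over a period. Dividing the rounds into periods backwards from $T$ gives
$$\sum_tv_tf_t\le\frac1{\lambda_F}\sum_{k\ge0}\lambda(1-\lambda)^{kM}\le\frac{\lambda+1/M}{\lambda_F}\le\frac5{\varepsilon\kappa\tau}.$$

**Step 4: conclusion.** Combining this with (7) and (8),
$$\sum_tv_t\operatorname{Err}(\pi_t)\le(1+2\lambda T)e^{-\lambda T}+\frac\eta2+\frac\varepsilon4+\frac1{\kappa\tau}+\frac{10\sqrt{2\rho}}{\varepsilon\kappa\tau}.$$
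For the stated $T$, the first term is at most $2e^{-\lambda T/2}\le\varepsilon/5$. The other terms sum to at most $0.41\varepsilon$. Since $\sum_tv_t\ge0.99$, convexity gives $\operatorname{Err}(\hat\pi_T)\le\varepsilon$.

Finally, average the last display over all horizons up to $T$. The errors of the iterates are bounded, so the left side becomes $\frac1T\sum_{t\le T}\operatorname{Err}(\pi_t)-O(1/(\lambda T))$. Convexity gives the claim about $\bar\pi_T$. ∎

## C Auxiliary Lemmas

**Lemma 1 (Optimistic steps).** *Let $0<\mu=\eta\tau\le1/8$. Entropic mirror steps along $2g_t-g_{t-1}$, where $g_t$ is the player's gradient and $g_0=g_1$, have the form in Definition 1 with a rate in $[\frac78\mu,\mu]$. If the initial score lies in $[-\frac12,\frac12]^m$, every iterate is at least $e^{-2/\tau}\pi_{\rm ref}$.*

*Proof.* Consider the leader and put $y_t=A_t\nu_t$. The follower is identical. The scores satisfy $X_2=(1-\mu)X_1+\mu y_1$ and, for $t\ge2$,
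$$X_{t+1}=(1-2\mu)X_t+\mu X_{t-1}+2\mu y_t-\mu y_{t-1}.$$
For $s\ge2$, the coefficient of $y_s$ in $X_{s+n}$ is $\alpha_n$, where
$$\alpha_1=2\mu,\qquad\alpha_2=\mu-4\mu^2,\qquad\alpha_{n+1}=(1-2\mu)\alpha_n+\mu\alpha_{n-1}.$$
The sequence $(1-\lambda)^n$ solves this recursion for $\lambda=\mu-(\sqrt{1+4\mu^2}-1)/2\in[\mu-\mu^2,\mu]$. The bounds of Definition 1 hold for $n=1,2$, and they propagate because the recursion has nonnegative coefficients. Summing the recursion gives $\sum_n\alpha_n=1$.

The coefficients of $X_1$ and $y_1$ eventually obey the same recursion, so they tend to zero. Hence $\xi_t\to0$.

The coefficients of $X_1,y_1,\dots,y_{t-1}$ in $X_t$ sum to one. Only that of $y_1$ can be negative. It equals $\mu$ at $t=2$ and $-2\mu^2$ at $t=3$, so it never falls below $-2\mu^2$. Under the stated initialization, $\|X_t\|_\infty\le(1+4\mu^2)/2\le1$, which gives the last claim. ∎

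The remaining lemmas concern Games I and II under Assumption 1.

**Lemma 2 (Blocks are insensitive to the kernel).** *For a block $B$ and $x,x'\in[-\frac12,\frac12]^m$, we have $\|G_B(x)\|_2\le\tau^3$ and*
$$\max\big\{|\Phi_B(x)-\Phi_B(x')|,\ \|G_B(x)-G_B(x')\|_1\big\}\le\tau^3\|x-x'\|_2.\tag{9}$$
*If $t$ is late and $(\mathsf Lq)_t\le100$, then $|\Phi_B(X_t)-\Phi_B(A^\star\bar\nu_t)|\le\tau$, and every incumbent $h$ satisfies*
$$X_t(h)\ge-\sum_{s<t}\alpha^L_{t-s}\sum_{i\in H\cup C}\nu_s(i)E_s(i,h)-\frac\tau2 .$$

*Proof.* Each entry of $G_B(x)$ is at most $e^{1/\tau}2^{-N}$. Thus $\|G_B(x)\|_2\le e^{1/(2\tau)}2^{-N/2}\le\tau^4/2$. In a direction $v$, the derivative of $\Phi_B$ is $\langle G_B,v\rangle$, and the derivative of $G_B$ has $\ell_1$ norm at most $2\langle G_B,|v|\rangle/\tau$. Integrating along the segment from $x$ to $x'$ proves (9).

By (3),
$$\|X_t-\xi_t-A^\star\bar\nu_t\|_2\le\sqrt{(\mathsf Lq)_t}.\tag{10}$$
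Both $X_t-\xi_t$ and $A^\star\bar\nu_t$ lie in $[-\frac12,\frac12]^m$, so (9) gives the estimate for $\Phi_B(X_t)$.

The nominal row of $h$ is zero. The restriction of $\nu_s$ to the blocks has $\ell_2$ norm at most $\tau^3+o(1)$. By (3), the blocks therefore contribute at most $10\tau^3+o(1)$ in absolute value to $X_t(h)$. Skew-symmetry of $E_s$ gives the last claim. ∎

**Lemma 3 (The follower avoids inactive challengers).** *If $t$ is late, $(\mathsf Fq)_t\le\tau^{-2}$ and $(\mathsf{FL}q)_t\le\tau^{-2}$, then $\iota_t\le\tau$.*

*Proof.* Under $G_R(A^\star\bar\nu_s)$, the signs $\sigma_j$ are independent with means $\tanh(\bar\nu_s(j)/(8\tau))\ge0$. By (9) and (10), for every $s$ and $j$,
$$\sum_{\sigma\in R}\pi_s(\sigma)\sigma_j\ge-\tau^3\sqrt{(\mathsf Lq)_s}-o(1).$$
Let $y$ be the common value of $A^\star(\mathsf F\pi)_t$ on $D$. By (Twin) and the last display, the entry of this vector at any challenger is at most $y+\tau^2+o(1)$.

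If $j$ is inactive, (3) shows that the kernel perturbations add at most $\sqrt{\rho\theta/2}=\sqrt\rho/50$ to its score. Hence
$$Y_t(j)\le y+\sqrt\rho/50+\tau^2+o(1).$$
On the other hand, $\|Y_t-\xi'_t-A^\star(\mathsf F\pi)_t\|_2\le\sqrt{(\mathsf Fq)_t}\le1/\tau$. So (9) gives
$$\Phi_D(Y_t)\ge y-\operatorname{cost}(D)-\tau^2-o(1).$$
A challenger costs at least $\sqrt\rho/25$ more than $D$. For late $t$ we conclude that
$$\nu_t(j)\le\frac{\nu_t(j)}{\nu_t(D)}\le\exp\Big(1-\frac{\sqrt\rho}{50\tau}\Big).$$
Sum over the at most $N$ inactive challengers and use $\sqrt\rho\ge c^{-2}\tau\log(1/\tau)$. ∎

**Lemma 4 (New challengers cost budget).** *Fix $\chi\in(0,1)$. Let $n_0$ be the least positive integer with $(1-\lambda_L)^{n_0}\le\chi$, and put $t_0=\max\{1,t-n_0\}$. If $\bar\nu_t(C)\ge5\chi$ and $(\mathsf L\iota)_t\le\chi$, then*
$$Q_t\ge c_\chi\min\Big\{1,\ \frac1{\tau\,(1+(\mathsf Fq)_{t_0}+\kappa\Psi_t)}\Big\},$$
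*where $c_\chi>0$ depends only on $\chi$.*

*Proof.* Let $I=\{t_0,\dots,t-1\}$. In the leader's average at time $t$, each round of $I$ has weight at least $\chi\lambda_L/2$, and the earlier rounds have total weight at most $3\chi$. Let $\mathcal K$ be the set of challengers that are active in some round of $I$, and put $K=|\mathcal K|$. Then
$$\bar\nu_t(\mathcal K)\ge\bar\nu_t(C)-3\chi-(\mathsf L\iota)_t\ge\chi .$$

For $j\in\mathcal K$, let $t_j$ be the first round of $I$ in which $j$ is active. Definition 1 gives $\alpha_n^F\le3\lambda_F$, and $\alpha^F_{n'}\le6\alpha^F_n$ whenever $n'\ge n$. Therefore
$$\theta\le(\mathsf Fq^j)_{t_j}\le6(\mathsf Fq^j)_{t_0}+3\lambda_F\sum_{t_0\le s<t_j}q_s^j .$$
The challenger $j$ is inactive in every round of the last sum. Summing over $j\in\mathcal K$ gives
$$\theta K\le12(\mathsf Fq)_{t_0}+3\lambda_F\sum_{s\in I}\psi_s\le12(\mathsf Fq)_{t_0}+\frac{6\kappa}\chi\Psi_t .$$

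The function $\log\cosh x$ is convex and increasing on $[0,\infty)$, and it is at least $\frac13\min\{x,x^2\}$ there. Hence
$$Q_t\ge\tau K\log\cosh\frac\chi{8\tau K}\ge\frac13\min\Big\{\frac\chi8,\ \frac{\chi^2}{64\tau K}\Big\}.$$
Substitute the bound on $K$. ∎

**Lemma 5 (What a robust policy must play).** *We have $\operatorname{Err}(\pi)\ge3\varepsilon/2$ if $\pi(S)\le1/4$ in Game I, or if $\pi(D)\le1/6$ in Game II.*

*Proof.* Consider a random pair consisting of a response $i\in H\cup C$ and a kernel $A\in\mathcal P$. Put $y_k=\mathbb EA_{ik}$ and $\bar c=\mathbb E\operatorname{cost}(i)$. Letting the follower play $i$, we get, for every policy $\pi$ and block $B$,
$$\mathcal E(\pi)+\zeta\pi(B)\ge\langle y+\zeta\mathbf 1_B,\pi\rangle+\Omega(\pi)-\bar c\ge-\Phi(-y-\zeta\mathbf 1_B)-\bar c.\tag{11}$$
Below, $u_B$ denotes the uniform policy on $B$.

**Game I, lower bound.** With probability $\frac12$, choose a uniform incumbent and raise its margin over the other incumbent to $2a$. Otherwise, choose a uniform challenger and raise its margins over both incumbents to $b$. These kernels lie in $\mathcal P$, and $\bar c=b/2$.

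The vector $y$ equals $(a+b)/2$ on $H$, zero on $C\cup D$, and $b/2$ on $S$. On $R$ it equals $(a+b)/2-\sum_j\sigma_j/(16N)$, and
$$\tau N\log\cosh\frac1{16N\tau}\le\frac1{512N\tau}\le\tau .$$
By the table of costs, every unit $B'$ has $\Phi_{B'}(-y-\zeta\mathbf 1_S)\le-(a+b)/2+\tau$. Thus (2) and (11) give
$$\mathcal E(\pi)\ge a/2-\zeta\pi(S)-O(c\varepsilon).$$

**Game I, upper bound.** Take $\pi^\circ=\frac14u_H+\frac14u_R+\frac12u_S$. Convexity gives $\Omega(\pi^\circ)\le a/4-\zeta/2$.

Fix $A\in\mathcal P$. The margin between the incumbents is at most $2a$, and a challenger's mean margin over them is at most $b$. By (3) and Lemma 2, the perturbations of all other margins change each $\Phi_{B'}(A\pi^\circ)$ by at most $\tau^3$. Up to this error, the scores of the units are at most:

- $a/4$ for an incumbent;
- $b/4+(a+b)/4+b/2-b=a/4$ for a challenger;
- $(a+b)/4+b/2-(a+b)/2=(b-a)/4\le a/4$ for $D$;
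- zero for $R$ and $S$.

So $\mathcal E(\pi^\circ)\le a/2-\zeta/2+O(c\varepsilon)$. If $\pi(S)\le1/4$, then $\operatorname{Err}(\pi)\ge\zeta/4-O(c\varepsilon)\ge3\varepsilon/2$.

**Game II, lower bound.** With probability $\frac23$, choose the incumbent and the nominal kernel. Otherwise, choose a uniform challenger and raise its margin over the incumbent to $2a$. Then $\bar c=4a/9$. The vector $y$ equals $2a/3$ on $H$, zero on $C\cup D$, and $-\sum_j\sigma_j/(24N)$ on $R$. Every unit $B'$ has $\Phi_{B'}(-y-\zeta\mathbf 1_D)\le-2a/3+\tau$, so
$$\mathcal E(\pi)\ge2a/9-\zeta\pi(D)-O(c\varepsilon).$$

**Game II, upper bound.** Take $\pi^\circ=\frac23u_H+\frac13u_D$, for which $\Omega(\pi^\circ)\le2a/9-\zeta/3$. For $A\in\mathcal P$, a challenger gains at most $\frac23\cdot2a$ from the incumbent, which equals its cost. By (3) and Lemma 2, every unit then has $\Phi_{B'}(A\pi^\circ)\le\tau^3$.

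So $\mathcal E(\pi^\circ)\le2a/9-\zeta/3+O(c\varepsilon)$. If $\pi(D)\le1/6$, then $\operatorname{Err}(\pi)\ge\zeta/6-O(c\varepsilon)\ge3\varepsilon/2$. ∎
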